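# Regression on a Top-m List with Unknown Scores: Detection Boundary and Maximin Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2017) regress $n$ responses on a covariate of which only the $m$ highest ranks are reported. They obtain root-$n$ inference on the correlation when $m$ is proportional to $n$ and the covariate distribution is known up to location and scale. We determine how small a positive correlation can be detected without that knowledge. For normal errors of unknown variance, and continuous covariate distributions subject only to a kurtosis bound that diverges with $n$, the squared detection boundary has order

$$
\frac{\log(m\log n)}{m\log n}+\frac{\sqrt{n-m+\log n}}{m^{1/4}n^{3/4}},\qquad 1\le m\le n .
$$

We also find the exact limiting maximin power when $\log m/\log n$ tends to a limit other than $1/3,1/5,1/7,\ldots$ and $m/n$ stays away from one. For $m\le n/4$, tests that use only the listed responses and the overall mean and variance have boundary $m^{-1/4}$. This class includes the score-based tests of Kim et al. Finally, for $m\le n/4$ and an unknown error law with bounded sixth moment, we determine how the boundary depends on a given bound on the error skewness.

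## 1 Introduction

This paper is motivated by the study of investor attention in Kim et al. (2017). Each day, a response is recorded for $n=1{,}771$ stocks, but attention is seen only through an ordered list of the $m=30$ most discussed stocks. Kim et al. replace each reported rank by the expected order statistic of a chosen distribution, called the D-rank, and estimate the correlation $\rho$ by least squares. Their root-$n$ theory takes $m$ proportional to $n$ and requires the chosen distribution to be in the location-scale family of the covariate. The covariate is never observed, so it is natural to ask how much of this guarantee can be kept when the requirement is dropped.

The dependence of a test on its scores is an old concern (Graubard and Korn, 1987). For a complete ranking, Abelson and Tukey (1963) derived maximin scores. For known error variance, Wei, Wainwright and Guntuboyina (2019) showed that the squared minimax testing radius has order $\sqrt{\log n}$ for the monotone cone and $\sqrt k$ for a $k$-dimensional orthant. These are the closest results to ours, and they correspond to lists that cover most of the sample.

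With a short list, most responses form an unlabelled normal mixture. It is known that third and higher moments govern such mixtures when the variance is unknown (Chen and Li, 2009), and that Gauss quadrature and moment matching are the natural tools (Lindsay, 1989; Wu and Yang, 2020). Two-sample problems in which only some subjects respond are also related (Conover and Salsburg, 1988; Huang, 2020). To our knowledge, the way a ranked list and the unranked responses combine in testing has not been determined.

In this paper, we find the detection boundary for every list length under normal errors. If a fixed positive fraction of the sample is ranked and a fixed positive fraction is not, the boundary is $n^{-1/4}$. Hence no method can retain the root-$n$ guarantee uniformly over covariate distributions. For shorter lists, score-based tests can be improved by a power of $m$. The reason is that a covariate can hide from the list only if its largest values are close to its mean. Its distribution is then far from normal, and the unranked responses reveal this. We quantify the trade-off, with exact constants for most growth rates of $m$.

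The rest of the paper has the following plan. Section 2 gives the model and the detection boundary. Section 3 studies exact power, score-based tests and non-normal errors. Section 4 evaluates the constants, and Section 5 concludes. The proofs are in the Appendix.

## 2 Detection Boundary with Unknown Scores

We consider the linear model

$$
Y_i=\mu+\sigma\big(\rho X_i+\sqrt{1-\rho^2}\,\xi_i\big),\qquad i=1,\ldots,n, \tag{1}
$$

where $\mu$, $\sigma>0$ and $0\le\rho<1$ are unknown. The $X_i$ are IID from an unknown continuous distribution $F$ with mean $0$ and variance $1$. The $\xi_i$ are IID and independent of the $X_i$. They are standard normal except in Section 3.3. We observe all the $Y_i$ and the ordered labels of the $m$ largest $X_i$.

We test $\mathcal H_0:\rho=0$ against

$$
\mathcal A(\rho_0)=\big\{(\mu,\sigma,\rho,F):\ \rho\ge\rho_0,\ \ {\rm E}X^4\le 4/\rho_0^2\big\}.
$$

Some tail condition is necessary, since otherwise nearly all the variance of $X$ could come from an event that never occurs in the sample. Ours admits any fixed $F$ with a fourth moment once $\rho_0$ is small. For a fixed level $\alpha\in(0,1)$, the maximin power is

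$$
\pi_{n,m}(\rho_0)=\sup_{\varphi\text{ of level }\alpha}\ \inf_{\mathcal A(\rho_0)}{\rm E}\,\varphi ,
$$

where an empty infimum equals $1$. We call $\varepsilon_{n,m}$ the *detection boundary* over a range of $m$ if, for each $\beta\in(\alpha,1)$, there are positive $c,C,n_0$ depending only on $\alpha$ and $\beta$ such that

$$
\pi_{n,m}(c\,\varepsilon_{n,m})\le\beta\le\pi_{n,m}(C\varepsilon_{n,m})
$$

for all $n\ge n_0$ and all $m$ in the range. Throughout, we write

$$
L=\log n,\qquad k=n-m,\qquad s=m/n,\qquad \lambda=\frac{\log n}{\log(m\log n)} .
$$

**Theorem 1.** *Under model (1) with normal errors, the detection boundary over $1\le m\le n$ is given by*

$$
\varepsilon_{n,m}^2=\frac1{m\lambda}+\frac{\sqrt{k+L}}{m^{1/4}n^{3/4}} .
$$

The proof is in Appendices A.2 and A.3. The main cases are as follows.

| List length | Order of $\varepsilon_{n,m}$ |
|---|---|
| $m$ fixed | $(\log\log n/\log n)^{1/2}$ |
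| $m\asymp n^\gamma$, $0<\gamma\le1/3$ | $m^{-1/2}$ |
| $n^{1/3}\le m\le n/2$ | $(mn)^{-1/8}$ |
| $n/2\le m\le n$ | $(n-m+\log n)^{1/4}\,n^{-1/2}$ |

The tests that attain the boundary are simple. Let $W_i=(Y_i-\overline Y)/\widehat\sigma$, where $\widehat\sigma^2=n^{-1}\sum(Y_i-\overline Y)^2$. Relabel the units so that $1,\ldots,m$ are the listed ones in rank order. We use

$$
T_0=W_1,\qquad T_1=\frac1{\sqrt m}\sum_{r\le m}W_r,\qquad T_2=-\frac1{\sqrt n}\sum_{i\le n}W_i^3 .
$$

For very short lists we check higher moments in place of the skewness $T_2$. For very long lists we use an analysis of variance on blocks of ranks.

The power guarantee holds conditionally on arbitrary covariate values, with $\rho$ replaced by its in-sample version. The kurtosis bound serves only to relate that version to $\rho$.

## 3 Maximin Power and Score-Based Tests

### 3.1 Exact Maximin Power

Let $\zeta_K$ be the largest zero of the degree-$K$ Hermite polynomial for the standard normal density $\phi$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. For $0<s<1$, define

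$$
g_s(w)=\frac{e^w-1}{1-s}-w-\frac{w^2}2,\qquad I(s)=\min_{w>0}\frac{g_s(w)}{w^2},
$$

and write the minimizer as $w=b^2$ with $b>0$.

**Theorem 2.** *Under model (1) with normal errors, let $n\to\infty$ with $\log m/\log n\to\gamma$. For a positive sequence $\rho_n$, define $d_n$ as follows.*

*(i) If $\gamma=0$, which includes fixed $m$, let $d_n=\rho_n\sqrt{2m\lambda}$.*

*(ii) If $1/(2K+1)<\gamma<1/(2K-1)$ for an integer $K\ge2$, let $d_n=\zeta_K\,\rho_n\sqrt m$.*

*(iii) If $\gamma>1/3$ and $\limsup m/n<1$, let $d_n=\rho_n^2\sqrt{nI(m/n)}$.*

*In each case, if $d_n\to d\in(0,\infty)$, then $\pi_{n,m}(\rho_n)\to\Phi(d-z_\alpha)$.*

The proof is in Appendices A.4 and A.5. We make two remarks.

First, part (ii) identifies what replaces the D-rank when $F$ is unknown. Unless the moments of the responses already reject $\mathcal H_0$, every listed covariate is asymptotically at least $\zeta_K$ standard deviations above the mean. No larger score can be guaranteed.

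Second, the case $m=[ns]$ of Kim et al., with $s<1$, falls under part (iii). Apart from auxiliary tests of arbitrarily small level, the optimal test rejects for large values of

$$
T_*=\sqrt{\frac{n}{g_s(b^2)}}\ \Big\{\frac1k\sum_{i>m}e^{-bW_i-b^2/2}-1\Big\}. \tag{2}
$$

This is an exponential average of the *unlisted* standardized responses. Exponential scores are familiar from tests for a responding subgroup (Conover and Salsburg, 1988). Here the particular exponent $b$ makes the test maximin over all of $\mathcal A(\rho_n)$. As $s\to0$ we have $I(s)\sim\sqrt{2s/3}$, so that $d_n\sim(2mn/3)^{1/4}\rho_n^2$.

### 3.2 Score-Based Tests

We call a test *score-based* if it depends on the data only through the list, the listed responses, $\overline Y$ and $\widehat\sigma$. This covers tests based on the least-squares estimator of Kim et al. with any scores. It also covers their modified estimator, which uses the mean of the unranked responses, and the selection of scores by their residual analysis.

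**Theorem 3.** *Under model (1) with normal errors, if only score-based tests are allowed, the detection boundary over $1\le m\le n/4$ is $m^{-1/4}$. It is attained by $T_1$.*

The proof is in Appendix A.6. For $m\asymp n^\gamma$ with $0<\gamma\le1/3$, a score-based test therefore needs a list of length of order $m^2$ to match the worst-case performance of the best test with a list of length $m$. For $1/3\le\gamma<1$, it needs a length of order $\sqrt{mn}$.

### 3.3 Non-Normal Errors

Kim et al. do not assume normal errors, so we ask which feature of normality produces this gain. Let the error law be unknown under both hypotheses, subject to

$$
{\rm E}\xi=0,\qquad {\rm E}\xi^2=1,\qquad {\rm E}\xi^6\le300,\qquad |{\rm E}\xi^3|\le\kappa, \tag{3}
$$

where $\kappa\in[0,\infty]$ is given. The number 300 is only a convenient constant.

**Theorem 4.** *Under (1) and (3), the squared detection boundary over $1\le m\le n/4$ is*

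$$
\frac1m+\frac1{(mn)^{1/4}}+\min\Big\{\frac1{m^{1/2}},\ \frac{\kappa^{1/2}}{m^{1/4}}\Big\},
$$

*with constants that do not depend on $\kappa$.*

The proof is in Appendix A.7. Zero skewness thus preserves the boundary of Theorem 1 apart from the factor $\lambda$. Without a restriction on the skewness, the plain average of the listed responses is rate-optimal among all tests.

## 4 Numerical Examples

In part (ii) of Theorem 2, the first guaranteed scores are $\zeta_2=1$, $\zeta_3=\sqrt3$ and $\zeta_4=(3+\sqrt6)^{1/2}$. In part (iii), $w=b^2$ solves $e^w+1-2(e^w-1)/w=s$, which gives the following values.

| $s$ | $0.01$ | $30/1771$ | $0.1$ | $0.5$ |
|---|---|---|---|---|
| $b$ | 0.48 | 0.54 | 0.81 | 1.12 |
| $I(s)$ | 0.090 | 0.121 | 0.369 | 1.888 |

One trading day of the motivating design has $\log m/\log n\approx0.45$. The formula in part (iii) then gives $\rho\approx0.41$ for worst-case power $0.8$ at level $0.05$. This evaluates a limit formula and is only a rough guide, because $(n/m^3)^{1/4}$, which the proof treats as small, is about $0.5$ here.

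## 5 Conclusion

We have determined the order of the smallest correlation that can be detected from a top-$m$ list when the scores are unknown and the errors are normal. The root-$n$ guarantee of the D-rank cannot be made uniform over covariate distributions. Short lists, however, are much more informative than score-based tests suggest, provided that the errors are known not to be skewed.

Two limitations remain. At $\gamma=1/3,1/5,\ldots$ and when $m/n\to1$, we obtain the boundary but not the exact power. In addition, our results concern a single list and do not address pooling over many days.

## Appendix

Throughout, $n$ is large, $C$ denotes a constant that may change from line to line, $Z\sim N(0,1)$, and $u^\pm=\max(\pm u,0)$. We abbreviate total variation distance as TV and write $\varepsilon$ for the quantity in Theorem 1. Note that $1/2\le\lambda\le L/\log L$ and $(mL)^\lambda=n$.

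### A.1 Preliminaries

**Hermite polynomials.** The polynomials $h_j(y)={\rm E}(y+{\rm i}Z)^j/\sqrt{j!}$ form an orthonormal basis of $L^2(\phi)$. They satisfy $h_j'=\sqrt j\,h_{j-1}$ and

$$
{\rm E}\,h_j\big(\rho x+\sqrt{1-\rho^2}\,Z\big)=\rho^jh_j(x). \tag{4}
$$

Minkowski's inequality, $({\rm E}|Z|^j)^{1/j}\le\sqrt j$ and $j!\ge(j/e)^j$ give, for $j\ge1$,

$$
|h_j(y)|\le e^{j/2}\big(1+|y|/\sqrt j\big)^j\le e^{j/2+\sqrt j|y|}. \tag{5}
$$

Let $\mathbf J_K$ be the symmetric tridiagonal $K\times K$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{K-1}$. Its eigenvalues are the zeros of $h_K$. Its spectral measure at the first coordinate vector is the $K$-point Gauss rule, whose first $2K-1$ moments are those of $Z$ (Golub and Welsch, 1969). We have

$$
\sqrt{K-1}\le\zeta_K\le2\sqrt K,\qquad \zeta_K\sim2\sqrt K\quad(K\to\infty).
$$

The upper bound follows from the row sums. The lower bounds follow from the Rayleigh quotients of the indicator vectors of the last $2$ and the last $\lceil\sqrt K\rceil$ coordinates.

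**Conditioning on the covariates.** Our tests are invariant under changes of location and scale, and are symmetric in the unlisted responses. Given the $X_i$, we may therefore assume that

$$
Y_i=u_i+\tau\xi_i,\quad u_1\ge\cdots\ge u_n,\quad \sum u_i=0,\quad \frac1n\sum u_i^2=\rho_*^2=1-\tau^2. \tag{6}
$$

Here $\rho_*^2=\rho^2S^2/(\rho^2S^2+1-\rho^2)$, and $S^2$ is the sample variance of the $X_i$. If $n\rho_0^2\to\infty$, Chebyshev's inequality gives $S^2\to1$ and hence $\rho_*/\rho\to1$ in probability, uniformly over $\mathcal A(\rho_0)$. This condition holds in every application below, so it suffices to prove power guarantees in (6) in terms of $\rho_*$.

Put $M=m^{-1/2}\sum_{r\le m}u_r\ge0$. Uniformly in $u$, and also over the error laws (3),

$$
\overline Y=O_P(n^{-1/2}),\quad \widehat\sigma=1+O_P(n^{-1/2}),\quad \widehat\sigma T_0=u_1+O_P(1),\quad \widehat\sigma T_1=M+O_P(1). \tag{7}
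$$

For $m<n$, the value $u_m$ lies between the unlisted and the listed averages, so

$$
-\sqrt mM/k\le u_m\le M/\sqrt m. \tag{8}
$$

If $m\le4n/5$, it follows that

$$
\sum_{r\le m}u_r^+\le\sqrt mM+mu_m^-\le5\sqrt mM,\qquad \sum_iu_i^-=\sum_iu_i^+\le\frac{6nM}{\sqrt m}. \tag{9}
$$

### A.2 Proof of Theorem 1: Upper Bound

The first lemma shows that a signal missed by the list must be skewed.

**Lemma 1.** *In (6), suppose that $m\le4n/5$, $\max(u_1,M)\le D$, and $\rho_*^2\ge16D^2\{m^{-1}+(mn)^{-1/4}\}$, where $D\ge1$. Then $R=-\sum u_i^3$ satisfies*

$$
R\ge\frac{n\sqrt m\,\rho_*^4}{48D}\ge5D^3\sqrt n,\qquad R\ge\frac13\sum|u_i|^3 .
$$

*Proof.* By (8) and (9),

$$
\sum(u_i^+)^j\le D^j(5\sqrt m+nm^{-j/2}),\qquad j=2,3.
$$

Since $\sqrt m/n\le(mn)^{-1/4}$, the case $j=2$ gives $\sum(u_i^-)^2\ge n\rho_*^2/2$. The Cauchy–Schwarz inequality and (9) then give

$$
\sum(u_i^-)^3\ge\frac{\{\sum(u_i^-)^2\}^2}{\sum u_i^-}\ge\frac{n\sqrt m\,\rho_*^4}{24D}\ge10D^3\big(nm^{-3/2}+\sqrt n\big)\ge2\sum(u_i^+)^3 .
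$$

Both claims follow. ∎

The variance of $\sum Y_i^3$ is at most $C(n+\sum u_i^4)$, and centering at $\overline Y$ changes this sum by $O_P(\sqrt n)$. Under the conditions of Lemma 1 we have $\sum u_i^4\le(3R)^{4/3}$. Hence, under those conditions and also when $u=0$,

$$
\widehat\sigma^3\sqrt n\,T_2=R-n\tau^3{\rm E}\xi^3+O_P\big(\sqrt n+R^{2/3}\big). \tag{10}
$$

The second lemma uses higher moments. Its polynomial is the classical one from the Chebyshev–Markov theory of moments. Fix $\delta,\eta\in(0,1/2]$. For an integer $K\ge2$ with $J=2K-1\le(1-\delta)\lambda$, define the event

$$
\mathcal G=\Big\{\max_i|W_i|>2\sqrt L\Big\}\cup\Big\{\max_{1\le j\le J}\Big|\frac1n\sum_ih_j(W_i)\Big|>n^{-1/2+\delta/4}\Big\}.
$$

**Lemma 2.** *For normal errors, the following hold uniformly in $m$, $K$ and $u$. If $u=0$, then ${\rm P}(\mathcal G)\to0$. If $\rho_*^2\ge1/(mL)$ and $u_m\le\rho_*(\zeta_K-\eta)$, then ${\rm P}(\mathcal G)\to1$.*

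*Proof.* We have $J=o(L)$, and $m\le n^{1/3}$ because $\lambda\ge3$. If some $|u_i|>4\sqrt L$, then $|W_i|>2\sqrt L$ with probability tending to one. We may thus assume that $\max|u_i|\le4\sqrt L$.

With probability tending to one, $\max|\xi_i|\le1.5\sqrt L$, all $Y_i$ and $W_i$ lie in $[-6\sqrt L,6\sqrt L]$, and $\max|W_i-Y_i|\le L/\sqrt n$. By (5), for $j\le J$, both ${\rm E}h_j(Y_i)^2$ and the maximum of $|h_j'|$ on this interval are at most $n^{o(1)}$. Chebyshev's inequality and a union bound give

$$
\max_{1\le j\le J}\Big|\frac1n\sum_i\{h_j(W_i)-{\rm E}h_j(Y_i)\}\Big|\le n^{-1/2+\delta/8} \tag{11}
$$

with probability tending to one. Together with the bound on $\max|\xi_i|$, this proves the first claim.

For the second claim, put $x_i=u_i/\rho_*$ and note that $\rho_*^J\ge n^{-(1-\delta)/2}$. Let $q_0$ be the polynomial $h_K(x)/(x-\zeta_K)$ normalized in $L^2(\phi)$, and set

$$
q(x)=(x-\zeta_K+\eta)\,q_0(x)^2 .
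$$

Since $h_K$ is orthogonal to $q_0$, we have ${\rm E}q(Z)=\eta$. The bound $q_0^2\le\sum_{j<K}h_j^2$ and (5) give ${\rm E}q(Z)^2\le C^K=n^{o(1)}$. Therefore

$$
q=\eta+\sum_{j=1}^Ja_jh_j,\qquad \sum|a_j|\le n^{o(1)} .
$$

For $i\ge m$ we have $q(x_i)\le0$. For every $i$, (5) gives

$$
|h_j(x_i)|\le\rho_*^{-j}e^{j/2+\sqrt j|u_i|}\le n^{1/2+o(1)} .
$$

Hence $n^{-1}\sum q(x_i)\le mn^{-1/2+o(1)}\le\eta/2$. It follows that $|n^{-1}\sum_ih_j(x_i)|\ge n^{-o(1)}$ for some $1\le j\le J$. For this $j$, (4) gives

$$
\Big|\frac1n\sum_i{\rm E}h_j(Y_i)\Big|\ge n^{-1/2+\delta/2-o(1)},
$$

and (11) completes the proof. ∎

We now construct the test in three cases. In each case the statistics are tight under $\mathcal H_0$, so a large constant threshold $c_0$ gives level $\alpha$. Suppose that $\rho_*\ge C_1\varepsilon$. We show that the limiting power can be made arbitrarily close to one by taking $C_1$ large.

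*Case 1: $m\le4n/5$ and $\lambda<6$.* Reject when $\max(T_0,T_1,T_2)>c_0$. Choose $D$ large. If $\max(u_1,M)>D$, then (7) gives the required power. Otherwise, since $m^{-1}+(mn)^{-1/4}\le6\varepsilon^2$, Lemma 1 applies for $C_1\ge10D$, and (10) gives the required power.

*Case 2: $\lambda\ge6$.* Take $\delta=\eta=1/2$ and $K=\lfloor(\lambda+2)/4\rfloor$, so that $K-1\ge\lambda/10$. Reject on $\mathcal G\cup\{T_1>c_0\}$. By Lemma 2, we need only consider $u_m>\rho_*(\zeta_K-1/2)\ge\rho_*\sqrt{\lambda/40}$. Then $M\ge C_1/\sqrt{40}$, and (7) applies.

*Case 3: $m>4n/5$.* Cut the sequence $1,\ldots,n$ after the positions $2^j$ and $n-2^j$, for $1\le2^j<n$, and after every position from $m$ onward. Let $\ell$ be the number of blocks, so that $\ell\le k+2\log_2n+3\le n/4$. Let $\Pi$ be the projection that averages within blocks. Each unlisted unit is its own block, so

$$
T_3=\big(\|\Pi W\|^2-\ell\big)/\sqrt\ell
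$$

is observable. Reject when $T_3>c_0$.

If $2r-1\le n$, the block containing $r$ ends no later than $2r-1$, and hence $(\Pi u)_r\ge u_{2r-1}$. This gives

$$
\sum_i(u_i^+)^2\le2\sum_r(u_{2r-1}^+)^2\le2\sum_r\{(\Pi u)_r^+\}^2 .
$$

The same argument from the other end applies to the negative parts. Thus $\|\Pi u\|^2\ge n\rho_*^2/2$. By (7),

$$
\widehat\sigma^2\sqrt\ell\,T_3=\|\Pi u\|^2-\ell\rho_*^2+O_P\big(\sqrt\ell+\sqrt n\rho_*\big).
$$

The deterministic part is at least $n\rho_*^2/4$. Since $n\varepsilon^2\ge\sqrt{k+L}\ge\sqrt\ell/2$, it dominates for large $C_1$. ∎

### A.3 Proof of Theorem 1: Lower Bound

Write $X_i=Q(U_i)$, where the $U_i$ are IID uniform on $(0,1)$ and $Q$ is nonincreasing. The list consists of the labels of the $m$ smallest $U_i$.

We allow $Q$ to be a step function. To justify this, standardize $Q(v)-\eta v$ and let $\eta\downarrow0$ with $n$ fixed. The resulting distributions $F$ are continuous, and the law of the data converges in TV. Every construction below has ${\rm E}X^4<4/\rho^2$, so the kurtosis bound is preserved. Indeed, each has either $\rho|X|<2$, or bounded kurtosis and $\rho\to0$.

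Let $f_v$ be the density of $Y_i$ given $U_i=v$, and let $f_0$ be the response density under a chosen null model. Write $\|\cdot\|$ for the norm of $L^2(f_0)$, and put

$$
\Delta_v=\frac{f_v}{f_0}-1,\qquad \overline\Delta=\int_0^1\Delta_v\,dv,\qquad \Gamma_t=\frac{\overline\Delta-\int_0^t\Delta_v\,dv}{1-t}.
$$

Condition on the order statistics $U_{(1)},\ldots,U_{(m)}$, and let $t=U_{(m)}$. The list is still uniformly distributed, as it is under the null. Given the list, the responses are independent. The $r$th listed response has density $(1+\Delta_{U_{(r)}})f_0$, and each unlisted response has density $(1+\Gamma_t)f_0$.

**Lemma 3.** *Let $m\le n/4$, $A=\sup_{0<v<1/2}\|\Delta_v\|^2$ and $B=\|\overline\Delta\|^2$. Giving the unlisted responses the density $f_0$ changes the law of the data by at most $(4nB+8m^2A/n)^{1/2}+o(1)$ in TV. The TV between the alternative and the null is at most $3(nB+mA)^{1/2}+o(1)$.*

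*Proof.* We have ${\rm P}(t<1/2)\to1$ and ${\rm E}t^2\le2m^2/n^2$. On $\{t<1/2\}$, $\|\Gamma_t\|^2\le8(B+t^2A)$. By Pinsker's inequality, the squared TV between product laws is at most half the sum of the coordinatewise chi-squared divergences. Jensen's inequality now gives the first claim. Replacing the listed densities as well costs at most $(mA/2)^{1/2}+o(1)$. ∎

For normal errors with $\mu=0$, $\sigma=1$ and $f_0=\phi$, equation (4) and a Gaussian integral give

$$
\Delta_v=\sum_{j\ge1}\rho^jh_j(Q(v))\,h_j,\qquad 1+\|\Delta_v\|^2=\frac{\exp\{\rho^2Q(v)^2/(1+\rho^2)\}}{\sqrt{1-\rho^4}} . \tag{12}
$$

We give four constructions. In each, the TV from the null is at most $Cc+o(1)$, where $c$ is a small constant.

**(a) Gauss rule, for $m\le n/4$.** This is a moment-matching construction of the kind used by Wu and Yang (2020). Let $X$ follow the $K$-point Gauss rule. For $j\ge2K$, (5) gives $|h_j(X)|\le4^j$. Hence, for small $\rho$,

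$$
B=\sum_{j\ge2K}\rho^{2j}\{{\rm E}h_j(X)\}^2\le2(16\rho^2)^{2K}. \tag{13}
$$

Take $K=\lceil\lambda\rceil+1\le5\lambda$ and $\rho^2=c^2/(m\lambda)$. Since $m\lambda\ge\sqrt{mL}$ and $(mL)^K\ge n$, we get $B\le Cc^2/n$. Since $\rho^2X^2\le20c^2/m$, (12) gives $A\le Cc^2/m$. Lemma 3 applies.

**(b) Two-point law, for $n^{1/3}\le m\le n/4$.** For $0<a\le b$, let

$$
{\rm P}(\rho X=-b)=p=\frac a{a+b},\qquad {\rm P}(\rho X=a)=1-p,\qquad \rho^2=ab. \tag{14}
$$

Take $a=c/\sqrt m$ and $b=c(m/n)^{1/4}$, so that $\rho^2=c^2(mn)^{-1/4}$. As $p\le1/2$, (12) gives $A\le C(a^2+\rho^4)\le Cc^2/m$. The first two Hermite moments of $X$ vanish. For $j\ge3$, (5) gives

$$
|\rho^j{\rm E}h_j(X)|\le2^j{\rm E}(\rho+|\rho X|)^j\le4^j\rho^2b^{j-2}.
$$

Thus $B\le C\rho^4b^2=Cc^6/n$, and Lemma 3 applies.

The next two constructions have the form $Y_i=\theta(U_i)+\xi_i$ with $f_0=\phi$. Here $\rho^2={\rm var}\,\theta/(1+{\rm var}\,\theta)$.

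**(c) Rare low values, for $k\ge L$.** Let $\theta(v)=-{\rm I}(v>1-p)$ with $p=c\sqrt k/n$. Then $\rho^2\ge p/3$. With probability tending to one, $1-t\ge k/(2n)>p$. On this event the listed responses have the null density, and

$$
k\|\Gamma_t\|^2=\frac{k(e-1)p^2}{(1-t)^2}\le7c^2 .
$$

Pinsker's inequality gives the claimed TV bound.

**(d) Several scales, for any $m$.** This adapts the idea of the monotone-cone bound of Wei et al. (2019) to random covariates. Let $G=\lfloor(\log_4n)^{1/2}\rfloor$. For $l=1,\ldots,G$, draw $J_l$ independently and uniformly from $\mathcal B_l=\{(l-1)G+1,\ldots,lG\}$. Put

$$
\theta_J(v)=\frac c{\sqrt n}\sum_{l=1}^G2^{J_l}\,{\rm I}\big(v\le4^{-J_l}\big).
$$

Then $0\le\theta_J\le2c$. The indicators are positively correlated, so ${\rm var}\,\theta_J\ge3c^2G/(4n)$ for every $J$.

Reveal all the $U_i$, and let $J'$ be an independent copy of $J$. The null second moment of the mixture likelihood ratio is

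$$
{\rm E}\Big(\int_0^1e^{\theta_J\theta_{J'}}\Big)^n\le{\rm E}\exp\Big(2n\int_0^1\theta_J\theta_{J'}\Big)={\rm E}\exp\Big\{2c^2\sum_l\chi(J_l)\Big\},
$$

where $\chi(j)=\sum_l2^{-|j-J'_l|}$. We have $\chi\le3$ and $\sum_j\chi(j)\le3G$. For $6c^2\le1$, the conditional expectation given $J'$ is therefore at most

$$
\prod_l\Big\{1+\frac{4c^2}G\sum_{j\in\mathcal B_l}\chi(j)\Big\}\le e^{12c^2}.
$$

The mixture is thus within $Cc$ of the null in TV.

**Combining the constructions.** If $m>n/4$, then $\varepsilon^2\le C\max(\sqrt k,\sqrt L)/n$, and (c) or (d) applies. If $m\le n/4$, then $\varepsilon^2\le C\max\{(m\lambda)^{-1},(mn)^{-1/4}\}$. For $m\ge n^{1/3}$ we use (a) or (b).

For $m<n^{1/3}$, construction (a) suffices. Indeed, the ratio of the second term to the first is $\lambda(m^3/n)^{1/4}$. This is at most $6$ if $\lambda\le6$, and at most $Ln^{-1/8}$ otherwise.

In all cases, every level-$\alpha$ test has power at most $\alpha+Cc+o(1)$ at some alternative whose correlation is at least a fixed multiple of $\varepsilon$. Taking $c$ small completes the proof. ∎

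### A.4 Proof of Theorem 2, Parts (i) and (ii)

**Attaining the power.** Fix $\alpha'<\alpha$ and small $\delta,\eta>0$. In part (ii) use the given $K$, which is admissible in Lemma 2 because $\lambda\to1/\gamma>2K-1$. In part (i) use $K=\lfloor(1-\delta)\lambda/2\rfloor$, so that $\zeta_K\sim\sqrt{2(1-\delta)\lambda}$. Reject on $\mathcal G\cup\{T_1>z_{\alpha'}\}$.

Since $m/n\to0$, we have $\widehat\sigma T_1=M+\tau Z+o_P(1)$, and the size tends to $\alpha'$. Under the alternative, $\rho_*^2\ge(1-o(1))\rho_n^2\ge1/(mL)$. By Lemma 2, we need only consider $M\ge\sqrt m\rho_*(\zeta_K-\eta)$.

Along subsequences with $M\to\infty$, the power tends to one. Along subsequences with $M$ bounded, we have $\rho_*\to0$ and $\tau\to1$, and the power is at least $\Phi(M-z_{\alpha'})-o(1)$. Letting $\delta,\eta\downarrow0$ and $\alpha'\uparrow\alpha$ gives $\liminf\pi_{n,m}(\rho_n)\ge\Phi(d-z_\alpha)$.

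**Bounding the power.** Take $\rho=\rho_n$. In part (i), let $X$ follow the Gauss rule with $K=\lceil(1+\delta)\lambda/2\rceil$. Since $\log(1/\rho^2)\sim\log(mL)$, (13) gives $B\le n^{-1-\delta+o(1)}$. The vector of listed means has norm at most $2\rho\sqrt{mK}$, which tends to $d\sqrt{1+\delta}$.

In part (ii), we use a Gauss–Radau rule (Golub, 1973). Change the last diagonal entry of $\mathbf J_{K+1}$ to $-K/\eta$, and let $X$ follow the spectral measure at the first coordinate vector. Its $j$th moment is a weighted sum over closed walks of length $j$ from the first coordinate. A walk that uses the changed entry has length at least $2K+1$, so the first $2K$ moments are those of $Z$. By (5) and (12),

$$
B=O(\rho^{4K+2})=O(m^{-2K-1})=o(1/n).
$$

At a unit vector $y$, the quadratic form of the changed matrix is at most

$$
\zeta_K+2\sqrt K\,y_Ky_{K+1}-(K/\eta)\,y_{K+1}^2\le\zeta_K+\eta .
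$$

The largest atom of $X$ therefore lies in $(0,\zeta_K+\eta]$. All listed covariates equal this atom with probability tending to one. The vector of listed means then has norm at most $d(1+\eta/\zeta_K)+o(1)$.

In both parts, $A$ is bounded by (12), and $m^2/n\to0$. By Lemma 3, we may make the unlisted responses standard normal at a cost of $o(1)$ in TV. Changing the listed variances from $1-\rho^2$ to $1$ costs $O(\sqrt m\rho^2)=o(1)$.

Given $U_{(1)},\ldots,U_{(m)}$, what remains is a normal mean shift. By the Neyman–Pearson lemma, a shift of norm $d'$ allows power at most $\Phi(d'-z_\alpha)$. Letting $\delta,\eta\downarrow0$ completes the proof. ∎

### A.5 Proof of Theorem 2, Part (iii)

Write $g=g_s$ and $I=I(s)$. We have

$$
(1-s)\,g(w)=s\Big(w+\frac{w^2}2\Big)+\sum_{j\ge3}\frac{w^j}{j!}. \tag{15}
$$

Hence $g(w)/w^2$ is strictly convex, and its minimizer solves $s=\sum_{j\ge3}(j-2)w^{j-1}/j!$. It follows that $b^4\le6s$, so $b<2$. With $V=g(b^2)=Ib^4$, we also have

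$$
b^4\asymp s,\qquad I\asymp b^2,\qquad V\asymp b^6,\qquad \rho_n^2\asymp(mn)^{-1/4}\asymp\varepsilon^2 .
$$

Since $\gamma>1/3$, the ratio $n/m^3$ tends to zero at a polynomial rate.

**Attaining the power.** Fix $\alpha'<\alpha$. Reject if any of the following occurs:

- $T_*>z_{\alpha'}$;
- $\max_i|W_i|>2\sqrt L$ or $\max_{r\le m}r^{-1/2}\sum_{i\le r}W_i>L$;
- the test of Appendix A.2 rejects at level $(\alpha-\alpha')/2$.

The second event has null probability $o(1)$. By the power of the last two rules, it suffices to study $T_*$ for $u=0$ and for sequences satisfying

$$
(1-o(1))\rho_n\le\rho_*\le C\rho_n,\qquad \max|u_i|\le4\sqrt L,\qquad \sum_{i\le r}u_i\le2L\sqrt r\quad(r\le m).
$$

For these sequences, monotonicity and (8) give $|u_r|\le CL/\sqrt r$ for $r\le m$. With $a=u_m$, we obtain

$$
|a|\le CL/\sqrt m,\qquad \sum_{r\le m}(u_r^2+a^2)\le CL^3. \tag{16}
$$

Define

$$
\psi_i(y)=\frac{{\rm I}(i>m)}{1-s}\big(e^{-by-b^2/2}-1\big)+by-\frac{b^2}2(y^2-1).
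$$

Because $\sum W_i=\sum(W_i^2-1)=0$, we have $T_*=(nV)^{-1/2}\sum\psi_i(W_i)$. Let $\omega_i=b$ for $i\le m$ and $\omega_i=b^3$ for $i>m$. Taylor expansion in $b$ shows that $\psi_i$ and its first two derivatives are bounded in absolute value by $C\omega_ie^{C|y|}$. Also, $\sum\omega_i^2\asymp nb^6$. We proceed in three steps.

*Step 1: standardization.* We have $W_i-Y_i=A_0+A_1Y_i$ with $A_0,A_1=O_P(n^{-1/2})$. Since $e^{C|u_i|}\le n^{o(1)}$,

$$
\sum\{\psi_i(W_i)-\psi_i(Y_i)\}=A_0\sum\psi_i'(Y_i)+A_1\sum Y_i\psi_i'(Y_i)+O_P\big(n^{o(1)}b^3\big).
$$

With $\xi_i$ in place of $Y_i$, both sums on the right have mean zero and variance $O(nb^6)$. As $|Y_i-\xi_i|\le|u_i|+\rho_*^2|\xi_i|$, the expected absolute error of this replacement is at most

$$
n^{o(1)}\sum\omega_i(|u_i|+\rho_*^2)\le n^{1+o(1)}b^3\rho_* .
$$

Since $\rho_*\le Cn^{-1/8}$, standardization changes $\sum\psi_i$ by $o_P(\sqrt{nV})$.

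*Step 2: fluctuations.* By (16) and $nb^4\asymp m$,

$$
{\rm var}\sum\{\psi_i(Y_i)-\psi_i(\xi_i)\}\le n^{o(1)}\sum\omega_i^2(u_i^2+\rho_*^4)\le n^{o(1)}\big(b^2+nb^6\rho_*^2\big)=o(nV).
$$

The sum $\sum\psi_i(\xi_i)$ has mean zero and variance exactly $nV$. Its fourth-moment Lyapunov ratio is $O(1/m)$. Therefore

$$
T_*-\sqrt{n/V}\,D_n\ \Rightarrow\ N(0,1),\qquad D_n=\frac1n\sum{\rm E}\psi_i(Y_i)=\frac{e^{-b^2\rho_*^2/2}}k\sum_{i>m}e^{-bu_i}-1 .
$$

Under the null $D_n=0$, so the combined test has level $\alpha$ for large $n$.

*Step 3: the mean.* For $i>m$, put $z_i=a-u_i\ge0$. By (6) and (16),

$$
\frac1n\sum_{i>m}z_i\ge a,\qquad \frac1n\sum_{i>m}z_i^2\ge\rho_*^2+a^2-\frac{CL^3}n .
$$

Let $y=ba+b^2\rho_*^2/2$. The defining inequality $g(w)\ge Iw^2$ gives

$$
\begin{aligned}
e^y(1+D_n)&=1+\frac1n\sum_{i>m}\Big\{bz_i+\frac{b^2z_i^2}2+g(bz_i)\Big\}\\
&\ge1+ba+\Big(I+\frac12\Big)b^2\Big(\rho_*^2+a^2-\frac{CL^3}n\Big).
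\end{aligned}
$$

Subtracting the Taylor expansion of $e^y$, we get

$$
e^yD_n\ge Ib^2\rho_*^2-C\big(b^2L^3/n+b^3|a|\rho_*^2+b^3|a|^3+b^4\rho_*^4\big).
$$

The error is $o(b^4\rho_*^2)$, because $nb^2\rho_*^2\asymp(mn)^{1/4}$ and both $|a|/b$ and $a^2/\rho_*^2$ are at most $CL^2(n/m^3)^{1/4}$. Since $y\to0$,

$$
\sqrt{n/V}\,D_n\ge(1-o(1))\sqrt{nI}\,\rho_*^2\ge d-o(1).
$$

Letting $\alpha'\uparrow\alpha$ gives $\liminf\pi_{n,m}(\rho_n)\ge\Phi(d-z_\alpha)$.

**Bounding the power.** Use the two-point law (14) with the optimal $b$, $\rho=\rho_n$, and now $a=\rho^2/b$. Then

$$
p\sim\rho^2/b^2\asymp(n/m^3)^{1/4}\to0 .
$$

Since $t/s\to1$ in probability, it suffices to bound the conditional power along sequences with $t/s\to1$. Eventually $t<1-p$, so all listed responses share one deviation $\Delta$, and $\Gamma_t=(\overline\Delta-t\Delta)/(1-t)$. By (12),

$$
\|\Delta\|^2\sim a^2+\rho^4/2\sim p^2(b^2+b^4/2).
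$$

The $j$th Hermite coefficient of $\Delta$ is at most $(4\rho)^j$ in absolute value. Its part of degree at least three thus has norm $O(\rho^3)=o(pb^3)$.

The function $\overline\Delta$ has no terms of degree below three. For $j\ge3$, its coefficient is

$$
(1-p)\rho^jh_j(a/\rho)+p\rho^jh_j(-b/\rho).
$$

For fixed $j$, we have $\rho^jh_j(-b/\rho)\sim(-b)^j/\sqrt{j!}$. For all $j\ge3$, (5) gives

$$
|\rho^jh_j(-b/\rho)|\le\big\{\sqrt e\,(\rho+b/\sqrt j)\big\}^j\le Cb^3e^{-3j}.
$$

By dominated convergence, $\|\overline\Delta\|^2\sim p^2\sum_{j\ge3}b^{2j}/j!$. Moreover, $\langle\overline\Delta,\Delta\rangle=o(p^2b^6)$. Using (15), we conclude that

$$
m\|\Delta\|^2+k\|\Gamma_t\|^2\sim np^2g(b^2)\sim n\rho^4I\to d^2 .
$$

By (5), the $L^4(\phi)$ norm of $h_j$ is at most $2e^{5j/2}$. The coefficient bounds above therefore give $L^4$ norms $O(pb)$ for $\Delta$ and $O(pb^3)$ for $\Gamma_t$. Since $np^2b^6\asymp1$, the fourth moments of the $n$ deviations sum to $O(1/m)$.

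Under the null, these deviations are independent and centered. Their sum converges to $N(0,d^2)$, their sum of squares tends to $d^2$, and their largest absolute value tends to zero. The log likelihood ratio thus converges to $N(-d^2/2,d^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(d-z_\alpha)$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Put $x_i=u_i/\rho_*$. Uniformly over $\mathcal A(\rho_0)$, Markov's inequality gives $n^{-1}\sum x_i^4=O_P(\rho_0^{-2})$. By (9) and Hölder's inequality,

$$
M\ge\frac{\sqrt m\,\rho_*}{12n}\sum|x_i|\ge\frac{\sqrt m\,\rho_*}{12}\Big(\frac1n\sum x_i^4\Big)^{-1/2}.
$$

If $\rho_0=C_1m^{-1/4}$ with $C_1$ large, then $M$ exceeds any given constant with high probability. By (7), the test $T_1>c_0$ has the required power. This argument also holds under (3).

**Lower bound.** Let $Y_i=-{\rm I}(U_i>1-p)+\xi_i$ with $p=c/\sqrt m$, so that $\rho^2\ge c/(3\sqrt m)$. We compare this with the null model $N(-p,\nu)$, where $\nu=1+p(1-p)$.

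Let $\widehat p=k^{-1}\#\{i:U_i>1-p\}$. Then ${\rm P}(\widehat p\le1)\to1$, and

$$
\sqrt k\,{\rm E}|\widehat p-p|\le(\sqrt{np}+mp)/\sqrt k\le C\sqrt c .
$$

Condition on $\widehat p$, and work on the event $\widehat p\le1$. A score-based test is a function of the uniformly distributed list and the following components, all of which are independent.

| Component | Alternative | Null |
|---|---|---|
| Listed responses | $N(0,1)^{\otimes m}$ | $N(-p,\nu)^{\otimes m}$ |
| Unlisted mean | $N(-\widehat p,1/k)$ | $N(-p,\nu/k)$ |
| Unlisted centered sum of squares | $\chi^2_{k-1}(\Lambda)$ | $\nu\chi^2_{k-1}$ |

The noncentrality is $\Lambda=k\widehat p(1-\widehat p)$. We use the bound

$$
{\rm TV}\{N(\mu_1,\sigma_1^2),N(\mu_2,\sigma_2^2)\}\le C\big(|\mu_1-\mu_2|/\sigma_2+|\sigma_1^2/\sigma_2^2-1|\big). \tag{17}
$$

The first row contributes at most $C\sqrt m\,p$ to the TV, by Pinsker's inequality. The second contributes at most $C(\sqrt k|\widehat p-p|+p)$.

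For the third row, represent the noncentral law as $\chi^2_{k-1+2N}$, where $N$ is Poisson with mean $\Lambda/2$, and condition on $N$. By Stirling's formula and Scheffé's lemma, a chi-squared law with at least $k-1$ degrees of freedom is within $o(1)$ in TV of the normal law with the same mean and variance. The two means differ by $H=2N-(k-1)p(1-p)$. By (17), this row contributes at most $C(|H|/\sqrt k+p)+o(1)$. Finally,

$$
{\rm E}\{|H|;\ \widehat p\le1\}\le\sqrt{2np}+k\,{\rm E}|\widehat p-p|+p\le C\sqrt{ck}.
$$

The total TV is at most $C\sqrt c+o(1)$. ∎

### A.7 Proof of Theorem 4

**Upper bound.** If $\kappa\ge m^{-1/2}$, the stated squared boundary has order $m^{-1/2}$, and the test of Appendix A.6 applies. Otherwise, reject when $\max(T_0,T_1)>c_0$ or $T_2>c_0+2\kappa\sqrt n$. By (7) and (10), this test has level $\alpha$ for large $c_0$.

As in Case 1 of Appendix A.2, we need only consider $\max(u_1,M)\le D$. Suppose that $\rho_*$ is at least $C_1\ge4D$ times the stated boundary. Lemma 1 gives

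$$
R\ge\frac{C_1^4}{48D}\big(\sqrt n+n\kappa\big),
$$

and (10) gives the required power for large $C_1$.

**Lower bound.** Normal errors satisfy (3), so Theorem 1 supplies the term $(mn)^{-1/4}$. For the other terms, let $Y_i=-b\,{\rm I}(U_i>1-p)+\xi_i$ with normal $\xi_i$ and

$$
b=\max\Big\{\frac{2c}{\sqrt m},\ \min\big(1,\kappa^{1/2}m^{1/4}\big)\Big\},\qquad p=\frac c{b\sqrt m}\le\frac12 ,
$$

where $c\le1/2$.

As the null, take IID responses with the same marginal density $f_0=(1-p)\phi+p\,\phi(\cdot+b)$. Its standardized sixth moment is at most $(15^{1/6}+1)^6<300$. Its skewness is zero if $p=1/2$, and otherwise is at most $pb^3\le c\kappa$ in absolute value. This null therefore satisfies (3).

In Lemma 3 we have $B=0$. Since $f_0\ge\phi/2$, we also have $A\le2p^2(e^{b^2}-1)\le4c^2/m$. The TV is thus at most $6c+o(1)$, whereas

$$
\rho^2\ge\frac{pb^2}3\ge\frac{2c^2}3\max\Big\{\frac1m,\ \min\Big(\frac1{m^{1/2}},\frac{\kappa^{1/2}}{m^{1/4}}\Big)\Big\}.
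$$

Taking $c$ small completes the proof. ∎
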